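\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\M{\mathbf{M}}
\def\A{\mathbf{A}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\f{\mathbf{f}}
\def\p{\mathbf{p}}
\def\bb{\mathbf{b}}
\def\vv{\mathbf{v}}

\title{A square root proof of mean squared convergence\\ for inverse moment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $u\geq0$ be a square integrable density on a compact subset of $\R^n$, known through its moments up to order $d$. Henrion, Lasserre and Mevissen estimate $u$ by the nearest polynomial of degree at most $d$ in the $L^2$-norm, either freely or under one of two semidefinite positivity constraints. Their main theorem says that these estimates exist and converge to $u$ in $L^2$. We give a short proof. Convergence follows in all three cases from one use of the Cauchy--Schwarz inequality: if a polynomial $p$ is close to $\sqrt u$ in $L^4$, then $p^2$ is close to $u$ in $L^2$, and a square satisfies both constraints. No Positivstellensatz and no duality argument is involved. In particular the Archimedean condition, which is absent from the original statement but needed in its proof, plays no role.
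\end{abstract}

\section{Introduction}

In an inverse moment problem one is given finitely many moments of a measure $d\mu=u\,d\lambda$, where $\lambda$ is a known measure on a compact set $\Omega\subset\R^n$, and one has to estimate the density $u$. A classical estimate, used by Teague \cite{teague} in image analysis, is the polynomial that reproduces the given moments. It minimizes the mean squared error, but it may change sign. Henrion, Lasserre and Mevissen \cite{hlm} therefore minimize the same error under a semidefinite constraint, which is either necessary or sufficient for nonnegativity on $\Omega$. Their main theorem, made up of Propositions 1--4 of \cite{hlm}, asserts that the three problems have optimal solutions and that these tend to $u$ in $L^2(\Omega,\lambda)$ as the degree grows.\footnote{All references to statements and proofs in \cite{hlm} are to the arXiv version.}

\medskip
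{\bf Motivation.} The deepest case is the sufficient constraint, which is also the only one that guarantees a nonnegative estimate. Its proof in \cite{hlm} rests on Putinar's Positivstellensatz \cite{putinar}. That theorem represents a given positive polynomial exactly, under an algebraic condition on the description of $\Omega$. Convergence asks for much less, namely one feasible point near $u$, and so one may hope to write down such a point directly.

\subsection*{Contribution}

(a) We show that a single square will do. Lemma \ref{lemRoot} approximates $\sqrt u$ by a polynomial in $L^4$ and squares the result. This step replaces Lemma 1 of \cite{hlm}, the Positivstellensatz, and the three separate convergence arguments. The only approximation theorem it needs is the density of polynomials in $L^r$, which \cite{hlm} already uses, with $r=2$, for the unconstrained problem.

Squaring an approximate square root is an old device, and we do not claim it. In real algebra it serves to compute closures of cones of even powers, see Ghasemi and Kuhlmann \cite{gk} for the uniform norm and \cite[Proposition 3.16]{gks} for coefficientwise convergence. A related use of the Stone--Weierstrass theorem is sketched by Lasserre \cite[Remark 3.3]{newlook}. In statistics, squared polynomials were used as densities by Gallant and Nychka \cite{gallant}, and a recent bound in Hellinger distance is \cite[Lemma 3.7]{psd}. The point made here is that the device, applied in $L^4$ to the unknown density itself, proves the whole convergence statement of \cite{hlm}. We are not aware of an earlier proof of that statement along these lines.

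(b) We also prove the other assertions of the theorem: existence of the minimizers, the linear system and moment matching in the unconstrained case, and almost uniform convergence of a subsequence. Existence comes from compactness, as in \cite{hlm}. For the sufficient constraint we use the short form of the argument that is familiar from the closedness of truncated quadratic modules \cite{powers,marshall}.

(c) Two examples settle the role of the hypotheses. In the first, the theorem applies although the Positivstellensatz does not. The second shows that existence requires some condition on the support of $\lambda$, whereas convergence of the optimal values requires none.

\subsection*{Outline of the paper}

Section \ref{secNot} sets up the three problems and recalls the earlier routes to convergence. The whole proof is in Section \ref{secProof}. Section \ref{secEx} contains the examples, on which the proof does not depend.

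\section{Notation, definitions and preliminaries}\label{secNot}

\subsection{Notation and definitions}\label{subDef}

Throughout, $\Omega\subset\R^n$ is compact, $\lambda$ is a finite Borel measure on $\Omega$, and $\Vert\cdot\Vert_r$ is the norm of $L^r=L^r(\Omega,\lambda)$. We write $\R[\x]_d$ for the real polynomials in $\x=(x_1,\ldots,x_n)$ of degree at most $d$, and $\bb_d$ for the column of monomials $\x^\alpha$, $|\alpha|\leq d$. Coefficient vectors are in boldface, so that $p=\p^T\bb_d$. The image of $\R[\x]_d$ in $L^2$ is a finite-dimensional subspace $V_d$.

Recall that {\it the polynomials are dense in $L^r$ for $1\leq r<\infty$}. Indeed, the continuous functions on $\Omega$ are dense in $L^r$ \cite[Theorems 2.18 and 3.14]{rudin}, each of them is a uniform limit of polynomials by the Weierstrass theorem, and $\lambda$ is finite.

\subsection*{Moment and localizing matrices}

Let $\z$ be the moment sequence of $\lambda$. For a polynomial $v$, the localizing matrix $\M_d(v\,\z)$ and the moment matrix $\M_d(\z)$ are
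\begin{equation}\label{eqLoc}
\M_d(v\,\z):=\int_\Omega \bb_d\bb_d^T\,v\,d\lambda,\qquad
\M_d(\z):=\int_\Omega \bb_d\bb_d^T\,d\lambda.
\end{equation}

\subsection*{Putinar certificates}

Whenever certificates are discussed, $\Omega=\{\x: g_j(\x)\geq0,\ j=1,\ldots,m\}$ for given nonzero polynomials $g_j$. Put $g_0:=1$ and $d_j:=\lceil(\deg g_j)/2\rceil$, and let $d\geq\max_jd_j$. To a tuple $\A=(\A_0,\ldots,\A_m)$ of real symmetric matrices of the appropriate sizes we attach the polynomial
\[
\Phi_d(\A):=\sum_{j=0}^m\sigma_j\,g_j,\qquad \sigma_j:=\bb_{d-d_j}^T\A_j\bb_{d-d_j}.
\]
We write $\A\succeq0$ if every $\A_j$ is positive semidefinite. In that case each $\sigma_j$ is the sum of the squares of the entries of $\A_j^{1/2}\bb_{d-d_j}$.

\subsection{Problem statement}

Fix $u\in L^2$ with $u\geq0$, and let $\y:=\int_\Omega\bb_d\,u\,d\lambda$ be the vector of its known moments. Problems (5), (11) and (12) of \cite{hlm} are
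\begin{align}
&\min_{v\in\R[\x]_d}\ \Vert u-v\Vert_2^2,\label{pbFree}\\
&\min_{v\in\R[\x]_d}\ \{\,\Vert u-v\Vert_2^2\::\:\M_d(v\,\z)\succeq0\,\},\label{pbNec}\\
&\min_{v\in\R[\x]_d}\ \{\,\Vert u-v\Vert_2^2\::\:v=\Phi_d(\A)\text{ for some }\A\succeq0\,\}.\label{pbSuf}
\end{align}
The objective equals $\vv^T\M_d(\z)\vv-2\,\vv^T\y+\Vert u\Vert_2^2$, so the minimizers depend on $u$ only through $\y$.

Call $\lambda$ {\it nondegenerate} if $\Vert q\Vert_2>0$ for every nonzero polynomial $q$. A polynomial with $\Vert q\Vert_2=0$ vanishes on ${\rm supp}\,\lambda$, so $\lambda$ is nondegenerate as soon as its support has nonempty interior. This covers the setting of \cite{hlm}, where $\Omega={\rm supp}\,\lambda$ (see Remark 1 there) and $\Omega$ has nonempty interior.\footnote{Propositions 1 and 2 of \cite{hlm} also ask that $\lambda(O)>0$ for some open $O\subset\Omega$. This condition alone would allow a Dirac measure, for which $\M_d(\z)$ is singular when $d\geq1$.} Below, nondegeneracy is assumed only where it is mentioned.

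\subsection{Earlier proofs of convergence}

This subsection serves only for comparison. For problem (\ref{pbSuf}), the proof in \cite{hlm} approximates $u$ by a polynomial in $L^2$, takes the positive part, approximates that uniformly by a second polynomial, and adds a constant. This gives their Lemma 1: the polynomials nonnegative on $\Omega$ are dense in the nonnegative cone of $L^2$. A further constant is added, and Putinar's theorem supplies a certificate. That theorem assumes the Archimedean condition, meaning that $N-\sum_ix_i^2$ has a certificate for some $N$. Compactness of $\Omega$ does not imply it.

The closest later work known to us is by Henrion \cite[Theorem 5]{henrion}. Without the Archimedean condition, and for a class of measures that need not have compact support, he shows that every polynomial nonnegative on $\Omega$ is an $L^2$-limit of polynomials with certificates. Together with Lemma 1 of \cite{hlm}, this also yields convergence for (\ref{pbSuf}). The proof separates a point from a closed convex cone, and then quotes the theorem that $h\in L^2$ is nonnegative if $\int q^2h\,d\lambda\geq0$ for all polynomials $q$. One could equally combine Lemma 1 of \cite{hlm} with the uniform approximation theorem of \cite{gk}.

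Each of these routes first reaches a polynomial nonnegative on $\Omega$, and then needs a second theorem to reach the feasible set. The next section has no such intermediate stage.

\section{The square root approach}\label{secProof}

Say that a set $F_d\subset\R[\x]_d$ {\it contains the squares} if $p^2\in F_d$ for all $p\in\R[\x]_{\lfloor d/2\rfloor}$.

\begin{lem}\label{lemRoot}
If $F_d$ contains the squares for all large $d$, then $\inf_{v\in F_d}\Vert u-v\Vert_2\to0$ as $d\to\infty$.
\end{lem}
\begin{proof}
Let $\epsilon>0$. Since $\sqrt u\in L^4$, there is a polynomial $p$ with $\Vert\sqrt u-p\Vert_4\leq\epsilon$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqKey}
\Vert u-p^2\Vert_2\,\leq\,\Vert\sqrt u-p\Vert_4\,\Vert\sqrt u+p\Vert_4\,\leq\,\epsilon\,(2\Vert\sqrt u\Vert_4+\epsilon),
\end{equation}
and $p^2\in F_d$ for all large $d$.
\end{proof}

For each problem, it remains to see that squares are feasible and that the infimum is attained.

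\subsection{The unconstrained problem}

The first statement covers Propositions 1 and 2 of \cite{hlm}. Subsequences are treated in Remark \ref{remSub}, for the three problems together.

\begin{prop}\label{propFree}
Problem (\ref{pbFree}) has a minimizer $u_d^*$ for each $d$, and $u_d^*\to u$ in $L^2$. The minimizers are exactly the $v\in\R[\x]_d$ that have the same moments as $u$ up to order $d$, that is, the solutions of $\M_d(\z)\vv=\y$. If $\lambda$ is nondegenerate, this system has a unique solution.
\end{prop}
\begin{proof}
The point of $V_d$ nearest to $u$ is its orthogonal projection. It is characterized by $\int\bb_d\,(u-v)\,d\lambda=0$, which reads $\y=\M_d(\z)\vv$. Since $\vv^T\M_d(\z)\vv=\Vert v\Vert_2^2$, the matrix is invertible when $\lambda$ is nondegenerate. Convergence is Lemma \ref{lemRoot} with $F_d=\R[\x]_d$.
\end{proof}

As for any orthogonal projection, the coordinates of $u_d^*$ in an orthonormal basis $(q_i)$ of $V_d$ are the moments $\int q_i\,u\,d\lambda$.

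\subsection{The constrained problems}

The next two statements are Propositions 3 and 4 of \cite{hlm}.

\subsection*{The necessary condition for positivity}

\begin{prop}\label{propNec}
Problem (\ref{pbNec}) has a minimizer $u_d^*$ for each $d$, and $u_d^*\to u$ in $L^2$.
\end{prop}
\begin{proof}
The feasible set contains the squares, because $\f^T\M_d(p^2\z)\f=\int f^2p^2d\lambda\geq0$ for all $f\in\R[\x]_d$. By (\ref{eqLoc}), $\M_d(v\,\z)$ is a linear function of the class of $v$ in $V_d$. Hence the feasible classes form a nonempty closed subset of the finite-dimensional space $V_d$, and one of them is nearest to $u$. Now apply Lemma \ref{lemRoot}.
\end{proof}

\subsection*{The sufficient condition for positivity}

\begin{prop}\label{propSuf}
The infimum in problem (\ref{pbSuf}) tends to $0$ as $d\to\infty$. If $\lambda$ is nondegenerate, it is attained at some $u_d^*$ for each $d\geq\max_jd_j$, and so $u_d^*\to u$ in $L^2$.
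\end{prop}
\begin{proof}
The feasible set contains the squares, because $p^2=\Phi_d(\p\p^T,0,\ldots,0)$. So Lemma \ref{lemRoot} gives the first claim.

For the second, we minimize the continuous function $\A\mapsto\Vert u-\Phi_d(\A)\Vert_2$ on the closed cone $C:=\{\A\succeq0:\Phi_d(\A)\in\R[\x]_d\}$. If $\A\in C$ and $\A_j\neq0$, then $\sigma_jg_j$ is a nonzero polynomial and $\Phi_d(\A)\geq\sigma_jg_j\geq0$ on $\Omega$, so $\Vert\Phi_d(\A)\Vert_2>0$. Thus $\Vert\Phi_d(\A)\Vert_2$ has a minimum $c>0$ on the compact set of $\A\in C$ with Euclidean norm $\Vert\A\Vert=1$. By homogeneity,
\[
\Vert u-\Phi_d(\A)\Vert_2\,\geq\,c\,\Vert\A\Vert-\Vert u\Vert_2\qquad\text{for all }\A\in C.
\]
The sublevel sets are therefore compact, and the infimum is attained.
\end{proof}

\begin{rem}\label{remSub}
{\rm In each of the three propositions, a subsequence of $(u_d^*)$ tends to $u$ almost everywhere and almost uniformly. Choose an infinite set $D\subset\N$ with $\sum_{d\in D}\Vert u-u_d^*\Vert_2^2<\infty$. Then $\sum_{d\in D}(u-u_d^*)^2$ is integrable, so its terms tend to $0$ almost everywhere. On a finite measure space this implies almost uniform convergence, by Egorov's theorem. This completes the proof of the main theorem of \cite{hlm}.}
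\end{rem}

\begin{rem}
{\rm The proof is quantitative. Let $e_d$ be the $L^4$-distance from $\sqrt u$ to $\R[\x]_{\lfloor d/2\rfloor}$. By (\ref{eqKey}), the minimizers of all three problems satisfy
\[
\Vert u-u_d^*\Vert_2\,\leq\,e_d\,\big(2\Vert u\Vert_2^{1/2}+e_d\big),
\]
whatever polynomials $g_j$ are chosen to describe $\Omega$.}
\end{rem}

\begin{rem}
{\rm The proof of Proposition \ref{propSuf} is unchanged if one keeps only the block $\A_0$. A semidefinite program with a single Gram matrix thus gives nonnegative estimates converging to $u$, and for this $\Omega$ need not be semi-algebraic. The other blocks may still reduce the error at a fixed degree.}
\end{rem}

\section{Examples}\label{secEx}

The first example is the standard non-Archimedean system \cite[Example 6.3.1]{prestel}, also discussed in \cite{henrion}. We include the usual leading term argument.

\begin{ex}
{\rm Let $g_1=x_1-\frac12$, $g_2=x_2-\frac12$ and $g_3=1-x_1x_2$. Then $\Omega\subset[\frac12,2]^2$ is compact with nonempty interior. Let $\lambda$ be the Lebesgue measure on $\Omega$ and let $u=3-x_1$, so that $u\geq1$ on $\Omega$.

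Suppose that $u=\sum_{j=0}^3\sigma_jg_j$ with sums of squares $\sigma_j$, and order the monomials lexicographically. The leading term of a nonzero sum of squares has even exponents and a positive coefficient. Hence the leading exponents of the nonzero products $\sigma_jg_j$ are congruent modulo $2$ to $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ respectively, and cannot coincide. The leading term $-x_1$ of $u$ must then be that of $\sigma_1g_1$, whose coefficient is positive. This is a contradiction.

So a strictly positive polynomial may have no certificate of any degree, and the last step of the proof in \cite{hlm} is not available. Proposition \ref{propSuf} applies nonetheless: the optimal values of (\ref{pbSuf}) are attained, are all positive, and tend to $0$.}
\end{ex}

The second example shows that the hypothesis on $\lambda$ in Proposition \ref{propSuf} cannot be dropped, even when $\Omega$ is a box.

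\begin{ex}
{\rm Describe $\Omega=[0,1]^2$ by $g_1=x_1(1+x_2)$, $g_2=1-x_1^2$ and $g_3=x_2(1-x_2)$. Let $\lambda$ be the length measure on $[0,1]\times\{0\}$, let $u=x_1$ and take $d=1$. For every $\epsilon>0$ the polynomial
\[
x_1+\epsilon+\frac{x_2}{4\epsilon}\,=\,\frac{(2\epsilon x_1-x_2)^2}{4\epsilon}+g_1+\epsilon\,g_2+\frac{g_3}{4\epsilon}
\]
is feasible for (\ref{pbSuf}) and lies at distance $\epsilon$ from $u$. The infimum is therefore $0$, and a minimizer would give an identity
\[
x_1+c\,x_2\,=\,\sigma_0+a_1g_1+a_2g_2+a_3g_3,
\]
with $c\in\R$, $a_j\geq0$, and $\sigma_0$ a sum of squares of affine functions. Evaluating at the origin shows that $a_2=0$ and that these affine functions are linear. The coefficient of $x_1^2$ then shows that they do not involve $x_1$. Now the coefficient of $x_1$ gives $a_1=1$, while that of $x_1x_2$ gives $a_1=0$. Hence there is no minimizer.}
\end{ex}

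\section{Conclusion}

The three estimates of \cite{hlm} converge for one reason: their feasible sets contain the squares, and by (\ref{eqKey}) the squares of polynomials are dense among the nonnegative functions of $L^2$. The inequalities describing $\Omega$ affect the estimate at each degree but not its limit. By Lemma \ref{lemRoot}, the optimal error also tends to zero under any other positivity constraint that accepts squares.

\end{document}
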